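# Doubly logarithmic complexity of an analytic cooling schedule for simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Kiatsupaibul, Zabinsky and Smith derived a cooling schedule under which adaptive search, an idealization of simulated annealing, solves an $n$-dimensional Lipschitz problem to relative accuracy $e^{-L}$ with $O(nL)$ expected sample points. We prove that the same schedule needs only $O(\ln\ln n+L/\ln L)$ of them, on continuous and discrete domains. In the continuous case we determine both leading constants and show that the dimension drops out on centrally symmetric regions. Raising the temperatures by any fixed factor makes the worst case exponential in $n$.

**Keywords** Simulated annealing · Cooling schedule · Adaptive search · Complexity

## 1 Introduction

Simulated annealing [7] approaches a global optimum through Boltzmann distributions of decreasing temperature, and its behavior depends on how fast the temperature falls [4]. Romeijn and Smith [13] separated this question from that of Markov chain mixing by introducing adaptive search, in which Boltzmann distributions are sampled exactly. Since cold distributions are hard to sample, one wants temperatures as high as steady progress allows. Shen, Kiatsupaibul, Zabinsky and Smith [14] computed a schedule under which each sample point improves on the current record with probability at least $1-\alpha$, for every Lipschitz objective. In dimension $n$, relative accuracy $e^{-L}$ is then reached after at most $1+nL/(1-\alpha)$ expected sample points. To our knowledge this bound has not been lowered. The analyses of related algorithms [2, 10, 17, 18] also give iteration bounds that are linear in $n$.

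In this paper, we show that the same schedule, and any colder one, needs at most

$$(1+o_n(1))\log_2\ln n+(1+o_L(1))\frac{L}{\ln L}+O\!\left(\frac1{1-\alpha}\right)$$

expected sample points. The dependence on the dimension is doubly logarithmic, the dependence on $L$ is sublinear, and the three contributions add instead of multiplying. For continuous problems, the first two leading constants and the order of the third term are best possible.

Counting exact samples is meaningful only under a constraint on the temperature, because one sufficiently cold sample is already nearly optimal (see [8, 9]). Our bound holds at the highest temperatures that guarantee improvement probability $1-\alpha$, and we show that it fails exponentially if they are raised by a fixed factor. The schedules with roughly $\sqrt n$ stages in [1, 6, 15] meet a different constraint, namely that consecutive distributions overlap. As in [13, 14], the cost of generating a Boltzmann sample is not counted.

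## 2 Adaptive search on continuous and discrete domains

We treat the two programs of [14]. Both ask for $f^*=f(x^*)=\max_{x\in S}f(x)$.

**(P1)** $S\subset\mathbb R^n$ is convex, compact and full dimensional, with diameter $\rho$, and $|f(x)-f(y)|\le K\|x-y\|_2$. We put $D=K\rho$.

**(P2)** $S$ consists of the integer points of a box in $\mathbb R^n$ with integer vertices and largest width $\rho$, and $|f(x)-f(y)|\le K\|x-y\|_\infty$. We put $D=K(\rho+1)$.

Let $\mu$ be the uniform probability measure on $S$, and let $g=(f^*-f)/D\in[0,1]$ be the relative gap. In both programs,

$$\mu(g<t)\ge t^n,\qquad 0<t\le1. \tag{1}$$

For (P1) this is the homothety argument of [18]: for $s<t$, the subset $x^*+s(S-x^*)$ of $S$ has measure $s^n$, and $g\le s$ on it. For (P2), a coordinate range of $w\le\rho+1$ integers contains $\lceil tw\rceil$ consecutive integers that include the coordinate of $x^*$. Each is at distance less than $t(\rho+1)$ from it.

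The Boltzmann distribution at temperature $T\in(0,\infty]$ is

$$\pi_\beta(dx)=\frac{e^{-\beta g(x)}\mu(dx)}{Z(\beta)},\qquad Z(\beta)=\int e^{-\beta g}\,d\mu,\qquad \beta=D/T.$$

Monotonicity of the likelihood ratio gives the following standard fact.

**(M)** If $\beta'\ge\beta$, then $g$ is stochastically smaller under $\pi_{\beta'}$ than under $\pi_\beta$. The same holds after conditioning on $\{g<t\}$.

### 2.1 The algorithm

We index adaptive search by sample points rather than by records.

**Adaptive Search (AS)**

**Step 0** Put $k=0$, $\Delta_0=1$ and $T_0=\infty$.

**Step 1** Draw $X_k$ from $\pi_{D/T_k}$ and put $\Delta_{k+1}=\min\{\Delta_k,g(X_k)\}$.

**Step 2** Choose $T_{k+1}$ as a measurable function of $X_0,\dots,X_k$. Increase $k$ by one and go to Step 1.

Let $\mathcal F_k$ be the $\sigma$-field generated by $X_0,\dots,X_{k-1}$. Throughout, $\varepsilon=e^{-L}$ with $L\ge3$, and

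$$N=\min\{k:\Delta_k<\varepsilon\}$$

is the number of sample points needed to find a value above $f^*-\varepsilon D$. It is almost surely finite by (1) and (M). We write $\ln^+x=\max\{\ln x,0\}$, and $\ln^*x$ for the number of applications of $\ln$ that bring $x$ to a value at most $1$. The letter $C$ denotes absolute constants.

### 2.2 The analytic cooling schedule

Write $p=1-\alpha\in(0,1)$ and $c=p/(1-p)$, and define

$$H(z)=n\int_0^1s^{n-1}e^{z(1-s)}\,ds=\sum_{j\ge0}\frac{z^j}{(n+1)\cdots(n+j)}. \tag{2}$$

The function $\ln H$ is a convex increasing bijection of $[0,\infty)$, so its inverse $\zeta$ is concave and increasing. Put

$$h(\Delta)=\ln^+\!\big(c(\Delta^{-n}-1)\big),\qquad z_p(\Delta)=\zeta(h(\Delta)).$$

The function $p_M(z)$ in [14, Theorem 3] equals $z^ne^{-z}(H(z)/n-M)$, and there $nM_k=c(\Delta_k^{-n}-1)$. The schedule of [14, Sect. 3.3.1(i)] for (P1) is therefore

$$T_k=\frac{D\Delta_k}{z_p(\Delta_k)}, \tag{3}$$

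with $T_k=\infty$ when the denominator vanishes. We analyze a larger class of schedules, which will also accommodate (P2).

**Definition 1** A schedule is *$p$-admissible* for a given problem if

$$D\Delta_k/T_k\ge\min\{z_p(\Delta_k),Q\}\qquad\text{for all }k<N,$$

where either $Q=\infty$, or $Q$ is a constant with $Q\ge(n+1)/2$ and $e^Q\mu(g=0)\ge p$.

A $p$-admissible schedule is also $p'$-admissible for every $p'<p$. The estimates of $\zeta$ that we need are as follows.

**Lemma 1** *For $h>0$,*

(a) $(n+1)(1-e^{-h})\le\zeta(h)\le(n+1)e^{2\sqrt{h/n}}$;

(b) $\zeta(h)\le6(n+h)$;

(c) *for $s\ge0$ and $0<y\le h$,*

$$1-\frac{\zeta(h)}{\zeta(h+s)}\le\min\left\{\frac sh,\ e^{-y}+2\sqrt{\frac{y+s}{n}}\right\}.$$

*Proof* See Appendix A. □

## 3 Complexity of the cooling schedule

The linear bound treats each record separately. Here we use the fact that all sample points come from one family of Boltzmann distributions, which forces past progress to enlarge later steps. We first derive an inequality expressing this and then count the steps it permits.

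### 3.1 Reduction to a deterministic inequality

Fix a $p$-admissible schedule. Until Theorem 2, and in Appendices B and C, assume $p\le1/2$. For $k<N$ put

$$z_k=\min\{z_p(\Delta_k),Q\},\qquad \beta_k=z_k/\Delta_k,\qquad d_k=\Delta_k-\Delta_{k+1}.$$

Both $z_k$ and $\beta_k$ are $\mathcal F_k$-measurable and nondecreasing in $k$, and $D/T_k\ge\beta_k$.

For $0<t\le1$, let $J(\beta,t)=\int_{g<t}e^{\beta(t-g)}d\mu$. The integrand, extended by zero, is a nonincreasing function of $g$. So (1) gives the first of the bounds

$$J(\beta,t)\ge t^nH(\beta t),\qquad J(\beta,t)\ge\mu(g=0)e^{\beta t}, \tag{4}$$

and the second is immediate. Let $\sigma$ be the first $k$ such that $k=N$ or $\Delta_k^n\le p/2$.

**Lemma 2** *We have $\mathbb E\sigma\le2/p$. For $\sigma\le k<N$,*

$$z_k\ge\frac{n+1}2,\qquad J(\beta_k,\Delta_k)\ge p,\qquad J\Big(\beta_k,\Delta_k-\frac1{2\beta_k}\Big)\ge\frac p5.$$

*Proof* By (1) and (M), each sample point satisfies $g^n<p/2$ with conditional probability at least $p/2$. This bounds $\mathbb E\sigma$. For $\sigma\le k<N$ we have $h(\Delta_k)\ge\ln2$, so Lemma 1(a) and Definition 1 give $z_k\ge(n+1)/2$.

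Let $t=\Delta_k-1/(2\beta_k)$. Then $\beta_kt=z_k-1/2>0$ and

$$t^n\ge\Delta_k^n\Big(1-\frac1{n+1}\Big)^n\ge\Delta_k^n/e.$$

If $z_k=z_p(\Delta_k)$, then (4) gives $J(\beta_k,\Delta_k)\ge c(1-\Delta_k^n)\ge p$. Since $H(z-1/2)\ge e^{-1/2}H(z)$, it also gives $J(\beta_k,t)\ge e^{-3/2}p\ge p/5$. If $z_k=Q$, both claims follow from the second bound in (4). □

The weight of the whole region, with values better than the record truncated at the record, is

$$R_k=\int e^{-\beta_k(g-\Delta_k)^+}d\mu.$$

The next lemma says that it soon becomes negligible.

**Lemma 3** $\displaystyle\ \mathbb E\sum_{k=\sigma}^{N-1}\min\{1,R_k/p\}\le36/p.$

*Proof* See Appendix B. □

**Definition 2** An index $m$ with $\sigma\le m<N$ is *good* if

$$\beta_kd_k\ \ge\ B_k:=1+\sum_{j=m+1}^k\beta_{j-1}d_j\qquad\text{for all }m\le k<N. \tag{5}$$

Let $m^*$ be the first good index, with $m^*=N$ if there is none.

**Theorem 1** $\mathbb E\,m^*\le100/p.$

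The process $M_k$ in the proof is a truncated form of the weight used in Jarzynski's identity and in annealed importance sampling [5, 11], taken in the reverse direction as in [3].

*Proof* Fix $m$ and condition on $\mathcal F_m$, on the event $\sigma\le m<N$. For $m\le k<N$ define

$$M_k=Z(\beta_k)\exp(\beta_k\Delta_{k+1}+B_k-1),$$

and put $M_k=M_{k-1}$ for $k\ge N$. Then $M_k$ is $\mathcal F_{k+1}$-measurable. For $m<k<N$,

$$\frac{M_k}{M_{k-1}}=\frac{Z(\beta_k)}{Z(\beta_{k-1})}\,e^{(\beta_k-\beta_{k-1})\Delta_{k+1}}.$$

Since $\Delta_{k+1}\le g(X_k)$ and $\beta_{k-1}\le\beta_k\le D/T_k$, property (M) gives

$$\mathbb E\Big[\frac{M_k}{M_{k-1}}\,\Big|\,\mathcal F_k\Big]\le\frac{Z(\beta_k)}{Z(\beta_{k-1})}\int e^{(\beta_k-\beta_{k-1})g}\,d\pi_{\beta_k}=1.$$

Thus $(M_k)_{k\ge m}$ is a nonnegative supermartingale. Again by (M),

$$\mathbb E[M_m\mid\mathcal F_m]\le\int e^{\beta_m\min\{g,\Delta_m\}-\beta_mg}\,d\mu=R_m.$$

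By Lemma 2, $Z(\beta_k)e^{\beta_k\Delta_k}\ge J(\beta_k,\Delta_k)\ge p$ for $m\le k<N$. Hence

$$M_k\ge p\exp(B_k-1-\beta_kd_k),$$

and a violation of (5) implies $\sup_kM_k>p/e$. Ville's inequality [16] states that a nonnegative supermartingale ever reaches a level $a>0$ with probability at most its initial mean divided by $a$. Therefore

$$\mathbb P(m\text{ is not good}\mid\mathcal F_m)\le\min\{1,eR_m/p\}.$$

Finally, $m^*-\sigma$ is at most the number of indices in $[\sigma,N)$ that are not good. Lemmas 2 and 3 give $\mathbb E\,m^*\le(2+36e)/p\le100/p$. □

### 3.2 Counting the sample points

Fix a run and a good index $m$. For $m\le k\le N-2$ let $q_k=\beta_k/\beta_{k+1}$. By (5),

$$B_{k+1}-B_k=\beta_kd_{k+1}\ge q_kB_{k+1},$$

that is,

$$\frac{B_k}{B_{k+1}}+q_k\le1. \tag{6}$$

An inequality of this form underlies Radzik's analysis of Newton's method for fractional optimization [12], and the first two counts in the proof of Theorem 2 follow that idea.

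Since $c\le1$, we have $h(\Delta_k)\le nL$ for $k<N$. Lemmas 1(b) and 2, together with (5), give

$$n/2\le z_k\le6n(1+L),\qquad 1\le B_k\le z_k\qquad(m\le k<N). \tag{7}$$

The dimension matters only while $B_k$ is much smaller than $n$. The following lemma shows that this stage is short. Put $\kappa=10^{-4}$.

**Lemma 4** *Let $0<\theta\le1/2$, and let $I$ be the set of $k\in[m,N-2]$ with $q_k\ge\theta$ and $B_k<\kappa\theta n$. Then*

(a) $|I|\le\log_2\ln(n+2)+2\ln^*n+31$;

(b) *if $\ln(1/p)\le n/8$, then $|I|\le3+|\{k<N:\Delta_k>3/4\}|$.*

*Proof* See Appendix C. □

We can now prove the main result.

**Theorem 2** *Let $0<p<1$ and $L\ge3$. For every instance of* (P1) *or* (P2) *and every $p$-admissible schedule,*

$$\mathbb EN\le\log_2\ln(n+2)+2\ln^*n+\frac L{\ln L}+C\,\frac{L\ln\ln L}{(\ln L)^2}+\frac{200}p. \tag{8}$$

*The expected number of these $N$ sample points that fail to lower the gap is at most $200/p$. If moreover $\mu(g\le3/4)\ge1/2$, then in every dimension*

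$$\mathbb EN\le\frac L{\ln L}+C\,\frac{L\ln\ln L}{(\ln L)^2}+\frac Cp. \tag{9}$$

*Proof* Replace $p$ by $\min\{p,1/2\}$, which at most doubles $1/p$. By (5), $d_k>0$ for $m^*\le k<N$, so the claim about failures follows from Theorem 1.

Suppose $m=m^*<N$, and let $0<\theta\le1/2$. We divide the indices $m\le k\le N-2$ into three classes.

The first class has $q_k<\theta$. All $q_k$ are at most $1$, and by (7)

$$\prod_{k=m}^{N-2}q_k^{-1}=\beta_{N-1}/\beta_m\le12(1+L)e^L.$$

This class therefore has at most $(L+\ln(12(1+L)))/\ln(1/\theta)$ members.

The second class has $q_k\ge\theta$ and $B_k\ge\kappa\theta n$. At each of its indices, (6) gives $B_{k+1}\ge e^\theta B_k$. The sequence $B_k$ is nondecreasing and bounded as in (7), so this class has at most $\theta^{-1}\ln(6(1+L)/(\kappa\theta))$ members.

The third class is the set $I$ of Lemma 4. Hence

$$N-m^*\le1+|I|+\frac{L+\ln(12(1+L))}{\ln(1/\theta)}+\frac1\theta\ln\frac{6(1+L)}{\kappa\theta}.$$

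Take $\theta=\min\{1/2,(\ln L)^3/L\}$. The last two terms then sum to at most $L/\ln L+CL\ln\ln L/(\ln L)^2$. For $L\ge3$ this error term also absorbs additive constants. Theorem 1 and Lemma 4(a) now give (8).

To prove (9), note that if $\ln(1/p)>n/8$, then $n<8/p$ and (8) already implies (9). Otherwise we use Lemma 4(b). By (M), each sample point has $g\le3/4$ with conditional probability at least $1/2$. The bound in Lemma 4(b) thus has expectation at most $5$. □

### 3.3 Application to the cooling schedule strategies

#### 3.3.1 The strategy for (P1)

**Corollary 1** *Both versions of the strategy in* [14, Sect. 3.3.1] *satisfy* (8) *with $p=1-\alpha$. If $S$ is centrally symmetric, for example a box or an ellipsoid, they satisfy* (9).

*Proof* Version (i) is (3). Version (ii) replaces $z_p(\Delta_k)$ by an upper bound. Both are therefore $p$-admissible with $Q=\infty$.

If $S$ is symmetric, place its center at the origin. Then for $x\in S$,

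$$\|x-x^*\|^2+\|{-x}-x^*\|^2=2\|x\|^2+2\|x^*\|^2\le\rho^2.$$

So $g\le1/\sqrt2<3/4$ at one of the points $x$ and $-x$, and $\mu(g\le3/4)\ge1/2$. □

On an arbitrary convex region, the hypothesis of (9) holds once $K$ is replaced by $4K/3$ throughout. Since $z_p(\Delta)/\Delta$ is nonincreasing, admissibility is also preserved if the temperature is computed from an underestimate of $f^*$ that exceeds the current record.

#### 3.3.2 The strategy for (P2)

**Corollary 2** *Both versions of the strategy in* [14, Sect. 3.3.2] *satisfy* (8) *with $p=1-\alpha$. If $f$ is integer valued,* (8) *with $L=\max\{3,\ln D\}$ bounds the expected number of sample points needed to find an exact maximizer.*

*Proof* Put $\gamma=(\rho+1)\Delta_k$. That strategy uses the quantities

$$n\tilde M_k=c\,\frac{(2\rho+3)^n-(2\gamma-1)^n}{(2\gamma)^n},\qquad Q=\ln\big(c((2\rho+3)^n-1)\big).$$

If $n\tilde M_k\le1$, it takes $T_k=\infty$. Otherwise its temperature satisfies $D\Delta_k/T_k\ge\zeta(\ln(n\tilde M_k))$ when $\gamma\ge1$, and $D\Delta_k/T_k=Q$ when $\gamma<1$. We read the last rule as $T_k=\infty$ if $Q\le0$.

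Because $(2\gamma-1)^n\le1+(2\gamma)^n$ and $(2\rho+3)^n-1\ge(2\rho+2)^n$, we have

$$n\tilde M_k\ge c(\Delta_k^{-n}-1),\qquad e^Q\ge p\,2^n|S|.$$

If $Q\ge(n+1)/2$, the strategy is therefore $p$-admissible. If $Q<(n+1)/2$, then $|S|<2/p$, and (M) gives $\mathbb EN\le|S|<2/p$ directly. For integer-valued $f$, any value above $f^*-1$ is optimal. □

## 4 Worst case examples

We now show that every main term of (8) is needed for (P1). Let

$$S_0=\{x\in\mathbb R^n:\|x\|\le\rho,\ x_1\ge\|x\|\cos(\pi/6)\}.$$

This set is convex, compact and full dimensional. Any two of its nonzero points make an angle of at most $\pi/3$, so its diameter is $\rho$. On $S_0$ we have $\mu(\|x\|<t\rho)=t^n$ for $0<t\le1$.

**Theorem 3** *For $f(x)=-K\|x\|$ on $S_0$ and the schedule* (3),

$$\mathbb EN\ge\log_2\ln(n+2)+\frac13\ln^*n+\frac L{\ln L}-C_p\frac L{(\ln L)^2}$$

*for all $n\ge1$ and $L\ge3$, where $C_p$ depends only on $p$.*

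*Proof* See Appendix D. □

By Theorems 2 and 3, the worst case of (3) is $\log_2\ln n+\Theta(\ln^*n)$ as $n\to\infty$ with $p$ and $L$ fixed. It is $(1+o(1))L/\ln L$ as $L\to\infty$ with $p$ and $n$ fixed.

Next, consider an arbitrary schedule that depends only on the current gap, say $T_k=\tau(\Delta_k)$ for $k\ge1$. For $0<\delta<1$ define

$$P_\tau(\delta)=\frac{\delta^nH(D\delta/\tau(\delta))}{\delta^nH(D\delta/\tau(\delta))+1-\delta^n},\qquad p_\tau=\inf_{\varepsilon\le\delta<1}P_\tau(\delta).$$

Since $H\ge1$, we have $P_\tau(\delta)\ge\delta^n$ and $0<p_\tau<1$. The next theorem shows that the worst case cost of a whole run is that of its hardest single improvement, up to a constant factor and a small additive term.

**Theorem 4** *Fix $n$, $K$ and $\rho$. Over all instances of* (P1), *the least probability of improving from gap $\delta$ is $P_\tau(\delta)$, and*

$$\frac1{p_\tau}\le\sup\mathbb EN\le\frac{200}{p_\tau}+C\left(\ln\ln(n+2)+\frac L{\ln L}\right).$$

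*Proof* Let $\beta=D/\tau(\delta)$. For every instance, (1) and (4) give

$$\pi_\beta(g<\delta)\ge\frac{J(\beta,\delta)}{J(\beta,\delta)+\mu(g\ge\delta)}\ge P_\tau(\delta),$$

which is the estimate behind [14, Theorems 1–3]. Equality holds for $f(x)=-K\min\{\|x\|,\delta\rho\}$ on $S_0$. This is the worst case function of [14], placed on a sector.

For this instance with $\delta\ge\varepsilon$, the first sample point has gap $\delta$ with probability $1-\delta^n\ge1-P_\tau(\delta)$. The wait for the next improvement is then geometric with mean $1/P_\tau(\delta)$. Thus

$$\mathbb EN\ge1+\frac{1-P_\tau(\delta)}{P_\tau(\delta)}=\frac1{P_\tau(\delta)},$$

which proves the lower bound.

The inequality $P_\tau(\delta)\ge p$ is equivalent to $D\delta/\tau(\delta)\ge z_p(\delta)$, and $z_p(1)=0$. So the schedule is $p_\tau$-admissible, and Theorem 2 gives the upper bound. □

In particular, (3) is the warmest gap-dependent schedule that guarantees improvement probability $p$ on all instances. It has $p_\tau=p$ when $\varepsilon^n\le p$, so the order $1/p$ in (8) cannot be lowered. There is also no room to warm it by a constant factor.

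**Corollary 3** *Let $0<\eta<1$ and $\varepsilon^n\le p$. If the temperatures* (3) *are divided by $1-\eta$, some instance of* (P1) *has*

$$\mathbb EN\ge c^{\eta-1}(e^{nL}-1)^\eta.$$

*Proof* Let $z=z_p(\varepsilon)$, so that $H(z)=c(e^{nL}-1)$. The instance above with $\delta=\varepsilon$ has

$$\mathbb EN\ge1/P_\tau(\varepsilon)\ge(e^{nL}-1)/H((1-\eta)z).$$

Convexity of $\ln H$ gives $H((1-\eta)z)\le H(z)^{1-\eta}$. □

## 5 Summary and conclusion

The schedule of Shen et al. was designed to keep the expected number of Boltzmann sample points linear in the dimension. We have shown that this number is at most doubly logarithmic in the dimension for both continuous and discrete problems, and bounded independently of it on symmetric convex regions. For continuous problems the leading terms are exact. We do not claim matching lower bounds for (P2), and the absolute constants have not been optimized.

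These results concern exact sampling and do not bound the running time of a Markov chain implementation. They show that a uniform guarantee on the improvement probability already forces rapid cooling, so the work of such an implementation lies in producing a small number of Boltzmann samples.

## Appendix A

*Proof of Lemma 1* Let $z=\zeta(h)$, so that $H(z)=e^h$. If $z<n+1$, the series (2) gives $e^h\le(1-z/(n+1))^{-1}$, which is the lower bound in (a). If $z\ge n+1$, that bound is trivial.

A single term of (2) gives $e^h\ge(z/(n+j))^j$. Hence

$$z\le(n+j)e^{h/j}\qquad\text{for every integer }j\ge1.$$

For $j=\lceil\sqrt{nh}\,\rceil$ we have $h/j\le\sqrt{h/n}$ and

$$n+j\le(n+1)\Big(1+\frac{j-1}n\Big)\le(n+1)e^{\sqrt{h/n}},$$

which proves the upper bound in (a). For $j=\lceil h\rceil$ we get $z\le e(n+h+1)\le6(n+h)$, which is (b).

Since $\zeta$ is concave and $\zeta(0)=0$, we have $\zeta(h)/\zeta(h+s)\ge h/(h+s)\ge1-s/h$. Since $\ln\zeta$ is also concave, (a) gives

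$$\frac{\zeta(h)}{\zeta(h+s)}\ge\frac{\zeta(y)}{\zeta(y+s)}\ge(1-e^{-y})e^{-2\sqrt{(y+s)/n}}\ge1-e^{-y}-2\sqrt{\frac{y+s}n}.$$

This proves (c). □

## Appendix B

*Proof of Lemma 3* Let $V_k=\mu(g<\Delta_k)$ for $k<N$, and set $R_k=V_k=0$ for $k\ge N$. Both sequences are nonincreasing, and $0\le V_k\le R_k\le1$.

Condition on $\mathcal F_k$, on the event $\sigma\le k<N$, and let $t=\Delta_k-1/(2\beta_k)$. Since $\int_{g\ge t}e^{-\beta_k(g-t)}d\mu\le R_k$, property (M) and Lemma 2 give

$$\mathbb P(g(X_k)<t\mid\mathcal F_k)\ge\frac{J(\beta_k,t)}{J(\beta_k,t)+R_k}\ge\lambda_k:=\frac p{p+5R_k}.$$

If $g(X_k)<t$, the integrand of $R_k$ shrinks at least by the factor $e^{-1/2}$ on $\{g\ge\Delta_k\}$. Then $R_{k+1}\le V_k+e^{-1/2}(R_k-V_k)$. Therefore

$$\mathbb E[R_k-R_{k+1}\mid\mathcal F_k]\ge\lambda_k(R_k-V_k)/3.$$

For $V_k$ we use the comparison with uniform sampling from [13, 18]. Let $Y$ and $Y'$ be independent with law $\mu(\,\cdot\mid g<\Delta_k)$. By (M), the conditional mean of $V_{k+1}$ given $g(X_k)<\Delta_k$ is at most

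$$V_k\,\mathbb P(g(Y')<g(Y))\le V_k/2.$$

Hence $\mathbb E[V_k-V_{k+1}\mid\mathcal F_k]\ge\lambda_kV_k/2$.

Adding the two estimates, the conditional expected decrease of $R_k+V_k$ is at least

$$\lambda_kR_k/3\ge\min\{p,R_k\}/18.$$

The total decrease of $R_k+V_k$ is at most $2$. Summing over $k$ gives $\mathbb E\sum_{k=\sigma}^{N-1}\min\{p,R_k\}\le36$. □

## Appendix C

*Proof of Lemma 4* For $m\le k\le N-2$ put

$$r_k=\Delta_{k+1}/\Delta_k,\qquad h_k=h(\Delta_k),\qquad s_k=h(\Delta_{k+1})-h(\Delta_k).$$

Then $q_k=r_kz_k/z_{k+1}\le r_k$. From (5) and (7),

$$B_k\le z_k(1-r_k),\qquad\text{and}\qquad B_k\ge\beta_{k-1}d_k\ge\frac n2\,r_{k-1}(1-r_k)\ \text{ if }k>m. \tag{10}$$

In the range $\Delta^n\le p/2\le1/4$, the derivative of $h(\Delta)$ with respect to $\ln(1/\Delta)$ is $n/(1-\Delta^n)\in[n,4n/3]$. Also $\ln(1/r)\ge1-r$, and $\ln(1/r)\le\frac32(1-r)$ for $1/2\le r\le1$. Hence

$$s_k\ge n(1-r_k),\qquad\text{and}\qquad s_k\le2n(1-r_k)\ \text{ if }r_k\ge1/2. \tag{11}$$

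Truncation at $Q$ can only raise the ratio $z_k/z_{k+1}$. So (6) gives

$$\frac{B_k}{B_{k+1}}\le1-q_k\le(1-r_k)+\Big(1-\frac{\zeta(h_k)}{\zeta(h_k+s_k)}\Big). \tag{12}$$

Assume that $I$ is nonempty, with least element $u$ and greatest element $v$. Then $B_k<\kappa\theta n$ for $u\le k\le v$, and $r_u\ge\theta$. If $u<k\le v$ and $r_{k-1}\ge\theta$, then (10) gives $1-r_k\le2\kappa$, so $r_k\ge1/2\ge\theta$. By induction, $r_k\ge1/2$ for all $u<k\le v$.

For the rest of the proof let $u+2\le k\le v$. By (10) and (11),

$$1-r_k\le4B_k/n,\qquad s_k\le8B_k. \tag{13}$$

(a) By (10), (11) and Lemma 1(b),

$$B_{k-1}\le6n(1-r_{k-1})+6h_{k-1}\le6(s_{k-1}+h_{k-1})=6h_k.$$

We may thus apply Lemma 1(c) with $y=B_{k-1}/6$. Using (12), (13) and $B_k/n\le\kappa$, we obtain

$$\frac{B_k}{B_{k+1}}\le\frac{4B_k}n+e^{-B_{k-1}/6}+2\sqrt{\frac{49B_k}{6n}}\le e^{-B_{k-1}/6}+6\sqrt{\frac{B_k}n}. \tag{14}$$

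The right side is at most $e^{-1/6}+0.06<0.91$. As $0.91^{-27}>12$, at most $27$ of these indices have $B_k<12$. We split the others according to which term on the right of (14) is larger.

If the square root term is at least as large, then $B_{k+1}\ge\sqrt{nB_k}/12$. The nonincreasing quantity $a_k=\ln(n/(144B_k))$ then satisfies $a_{k+1}\le a_k/2$. Since $1\le a_k\le\ln n$ for $u\le k\le v$, this happens at most $1+\log_2\ln(n+2)$ times.

If the exponential term is larger, then $B_k\ge12$ gives $B_{k+1}/6\ge e^{B_{k-1}/6}$. The nondecreasing quantity

$$\ln^*(B_{k-1}/6)+\ln^*(B_k/6)$$

then increases by at least one from $k$ to $k+1$. It lies between $0$ and $2\ln^*n$ for $k\le v$, so this happens at most $1+2\ln^*n$ times.

Adding the indices $u$ and $u+1$ gives (a).

(b) If $\Delta_k\le3/4$ and $\ln(1/p)\le n/8$, then

$$h_k=\ln(c(1-\Delta_k^n))+n\ln(1/\Delta_k)\ge\ln p+n\ln(4/3)\ge n/8.$$

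The first bound in Lemma 1(c), with (12) and (13), gives $B_k/B_{k+1}\le68B_k/n$. Hence $B_{k+1}\ge n/68>\kappa\theta n$, which forces $k=v$. Every member of $I$ other than $u$, $u+1$ and $v$ therefore has $\Delta_k>3/4$. □

## Appendix D

*Proof of Theorem 3* Let the algorithm run indefinitely under (3). Almost surely all $\Delta_k$ are positive. Put

$$\ell_k=\ln(1/\Delta_k),\qquad v_k=\ell_{k+1}-\ell_k,\qquad a=\ln^+c,\qquad y_k=n\ell_k+a.$$

Then $h(\Delta_k)\le y_k$. We first bound the progress made in one step, and then follow the run through three stages.

Write $z=z_p(\Delta_k)$. Given $\mathcal F_k$ and $v_k>0$, the variable $v_k$ has density

$$\phi_z(v)=\frac n{H(z)}\exp\big(-nv+z(1-e^{-v})\big),\qquad v>0.$$

Let $\bar v(z)$ be its mean, so that $\mathbb E[v_k\mid\mathcal F_k]\le\bar v(z)$. Subadditivity of $1-e^{-v}$ gives $\phi_z(0)\phi_z(v+w)\le\phi_z(v)\phi_z(w)$. Integrating over $v,w>0$ yields $\bar v(z)\le H(z)/n$. Thus

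$$\mathbb E[y_{k+1}\mid\mathcal F_k]\le y_k+e^{y_k}\le2e^{y_k}. \tag{15}$$

Integration by parts gives $\int_0^\infty v(1-e^{-v})\phi_n(v)\,dv=1/n$. Since $v(1-e^{-v})\ge v^2/(1+v)$, and the latter function is convex and increasing, Jensen's inequality gives $\bar v(n)\le2/\sqrt n$.

For $z\le n$, monotonicity of the likelihood ratio gives $\bar v(z)\le\bar v(n)$. For $z>n$, conditioning on $v>\ln(z/n)$ raises the mean, and $v-\ln(z/n)$ then has density $\phi_n$. So in all cases $\bar v(z)\le\ln^+(z/n)+2/\sqrt n$. With $b=3+2\sqrt a$, parts (a) and (b) of Lemma 1 now give

$$\mathbb E[v_k\mid\mathcal F_k]\le2\sqrt{\ell_k}+b/\sqrt n, \tag{16}$$

$$\mathbb E[v_k\mid\mathcal F_k]\le2+\ln(6(1+\ell_k+a)). \tag{17}$$

*First stage.* Let $\nu=\min\{k:\ell_k>n^{-1/2}\}$. Then $\nu\le N$ for every $L\ge3$. Define $t_0=1$ and $t_{i+1}=e^{t_i}$, so that $t_{i+1}\ge5t_i$ for $i\ge1$. If $\ln^*y_k=j$, then $y_k\le t_j$. By (15) and Markov's inequality,

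$$\mathbb E[\ln^*y_{k+1}-j\mid\mathcal F_k]=\sum_{i\ge0}\mathbb P(y_{k+1}>t_{j+i}\mid\mathcal F_k)\le2+\sum_{i\ge2}\frac{2t_{j+1}}{t_{j+i}}\le3.$$

We have $y_0=a$ and $\ln^*y_\nu\ge\ln^*\sqrt n\ge\ln^*n-1$. Summing the nonnegative increments over $k<\nu$ gives

$$\mathbb E\nu\ge\tfrac13(\ln^*n-1-\ln^*a). \tag{18}$$

Theorem 2 with $L=3$ shows that $\mathbb E\nu\le C_pn^{1/8}$. Summing (16) over $k<\nu$ therefore gives

$$\mathbb E\ell_\nu\le(2+b)n^{-1/4}\,\mathbb E\nu\le An^{-1/8},$$

where $A$ depends only on $p$. Enlarge $A$ so that $A/e+2\sqrt A+b\le A$.

*Second stage.* Put $\bar\ell_j=\mathbb E\ell_{\nu+j}$ and $\eta_j=n^{-2^{-j-3}}$. Let $m$ be the largest $j\ge1$ with $\eta_j\le1/e$, or $0$ if there is none. Then $m\ge\log_2\ln(n+2)-5$. By (16) and Jensen's inequality,

$$\bar\ell_{j+1}\le\bar\ell_j+2\sqrt{\bar\ell_j}+b/\sqrt n.$$

For $j<m$ we have $\eta_j=\eta_{j+1}^2\le\eta_{j+1}/e$ and $n^{-1/2}\le\eta_{j+1}$. Induction gives $\bar\ell_j\le A\eta_j$ for $0\le j\le m$. Also $\sum_{j<m}\eta_j\le1$. Since $\mathbb P(N\le\nu+j)=\mathbb P(\ell_{\nu+j}>L)\le\bar\ell_j$, we obtain

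$$\mathbb E\min\{N-\nu,m\}=\sum_{j=0}^{m-1}\mathbb P(N>\nu+j)\ge m-A. \tag{19}$$

*Third stage.* On every run, $L\le\ell_{\nu+m}+\sum_{\nu+m\le k<N}v_k$, and $\ell_k\le L$ for $k<N$. Taking expectations and using $\bar\ell_m\le A$ and (17) gives

$$\mathbb E(N-\nu-m)^+\ge\frac{L-A}{2+\ln(6(1+L+a))}\ge\frac L{\ln L}-C_p\frac L{(\ln L)^2}. \tag{20}$$

The left sides of (18), (19) and (20) sum to $\mathbb EN$. Since $L/(\ln L)^2>1$ for $L\ge3$, the error term in (20) absorbs the additive constants. □
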